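\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ea}{\varepsilon_a}
\newcommand{\er}{\varepsilon_r}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{{\bf On the Sample Size for Optimization and Estimation of Mean Values under Martingale Dependence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, the number of samples needed to minimize a probability when the samples are only known to have constant conditional means. For $M$ decisions of VC dimension $d$ and absolute tolerance $\ea$, dependence costs $d\Lambda\min\{d,\Lambda\}/\ea$ additional samples, where $\Lambda$ is about $\ln\ln M$. The sample mean can require order $\ln M$. We also give an infinite class of VC dimension two for which no sample size suffices. For arbitrary bounded losses, we reduce optimization and simultaneous estimation to the independent case, with an overhead polylogarithmic in the sample size and the number of bits of a sample.
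\end{abstract}

\section{Sample Size Formula for Minimization of Probability}

Let $\ell(\theta,x)\in[0,1]$ be the loss of a decision $\theta\in\Theta$ under an outcome $x\in\cX$. Outcomes that come from adaptive simulation or from a system with feedback are seldom independent, but they may still be unbiased given the past. We call a sequence $X_1,X_2,\ldots$ \emph{admissible} if there is a deterministic function $\mu$ such that
\begin{equation}\label{adm}
\E[\ell(\theta,X_k)\mid X_1,\ldots,X_{k-1}]=\mu(\theta)\quad\text{almost surely, for all $\theta$ and $k$.}
\end{equation}
In every other respect the conditional law of $X_k$ may depend arbitrarily on the past.

For a single $\theta$, Chen \cite{Chen} gave an explicit sample size for estimating $\mu(\theta)$ under (\ref{adm}) to absolute error $\ea$ or relative error $\er$. He also proposed to minimize a probability by sampling, and for this he used independent samples. We ask whether optimization is possible under (\ref{adm}) alone. Put $\mu^*=\min_\theta\mu(\theta)$. A \emph{rule} is a possibly randomized map from $(X_1,\ldots,X_N)$ to a decision $\wh\theta$. We require
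\begin{equation}\label{goal}
\Pr\bigl\{\mu(\wh\theta)-\mu^*\le\max\{\ea,\er\mu^*\}\bigr\}\ge1-\delta\quad\text{for every admissible sequence.}
\end{equation}

In this section $\ell$ is the indicator of failure, so that $\mu(\theta)$ is a probability. The \emph{VC dimension} of the problem is the largest number of outcomes on which the functions $\ell(\theta,\cdot)$ take all binary patterns. For a problem with VC dimension at most $d\ge1$ and $|\Theta|\le M$, set
\[
\Lambda=\ln\Bigl(e+\frac{\ln M}{d}\Bigr).
\]
Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

\begin{theorem}\label{upper}
Let $\delta,\ea,\er\in(0,1)$ with $\ea/\er+\ea\le\frac12$. For every problem with VC dimension at most $d$ and $|\Theta|\le M$, some rule satisfies (\ref{goal}) provided that
\begin{equation}\label{size}
N\ge Cd\,\ln\frac2\delta\left[\frac{1}{\ea\er}\ln\frac{\er}{\ea}+\frac{\Lambda\min\{d,\Lambda\}}{\ea}\ln^2\frac{\Lambda}{\ea}\right].
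\end{equation}
\end{theorem}

For fixed $\delta$, the first term is the bound of Li, Long and Srinivasan \cite{LLS} for independent samples, where order $d/(\ea\er)$ is already necessary \cite{DL}. The second term is the price of dependence. Its form is correct up to logarithms of $d$, $\Lambda$ and $1/\ea$.

\begin{theorem}\label{lower}
Let $d\ge2$, $M\ge2^d$, $\ea\le\frac1{10}$, $\er\le\frac14$ and $\delta\le\frac12$. There is a problem with VC dimension at most $d$ and $|\Theta|\le M$ for which (\ref{goal}) implies
\[
N\ge c\,\frac{d\Lambda}{\ea}\max\Bigl\{1,\ \frac{\min\{d,\Lambda\}}{\ln^2(2d\Lambda)}\Bigr\}.
\]
\end{theorem}

For fixed $d\ge2$ and fixed small tolerances, the worst-case sample size is therefore $(\ln\ln M)^{1+o(1)}$. For infinite $\Theta$, even consistency can fail.

\begin{theorem}\label{infinite}
There are a problem with $\Theta=\mathbb R$ and VC dimension at most two, and for each $\theta^*\in\mathbb R$ an admissible sequence with $\mu(\theta)=1\{\theta\ne\theta^*\}$, with the following property. For every $N$ and every rule, $\Pr\{\wh\theta=\theta^*\}=0$ for almost all $\theta^*$.
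\end{theorem}

Earlier bounds in terms of VC dimension for dependent data assume mixing \cite{Yu}, ergodicity \cite{AN} or weak interaction \cite{Dob}, none of which follows from (\ref{adm}). Under (\ref{adm}), Chen's formula and a union bound give order $\ln(M/\delta)/(\ea\er)$. Uniform martingale laws of large numbers \cite{RST,Alon} replace $\ln M$ by the Littlestone dimension, which can be $\lfloor\log_2M\rfloor$ even when $d=1$.

Those results concern the sample mean, for which $\ln M$ is unavoidable by the bisection argument of \cite{BY}. Let $\Theta=\{1,\ldots,M\}$, and let the failing decisions at time $k$ be $\{\theta\le t_k\}$ or $\{\theta>t_k\}$ with equal probability, where $t_k$ bisects the decisions that have not yet failed. Then $d=1$ and $\mu\equiv\frac12$, but some decision has sample mean zero after $\lfloor\log_2M\rfloor$ steps. Theorem \ref{upper} improves the dependence on $M$ exponentially by using a different rule. Our rules come from the minimax theorem, and we make no claim about their computational cost.

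\section{A Reduction to Independent Samples for General Losses}

A similar phenomenon holds with no assumption on the structure of the losses. Let $\Theta$ and $\cX$ be finite and let $\ell$ take values in $[0,1]$. Define
\[
\mathcal R(N)=\inf_{\text{rules}}\ \sup\ \E[\mu(\wh\theta)-\mu^*],
\]
where the supremum is over admissible sequences of length $N$. Let $\mathcal R_0(N)$ be the same quantity with the supremum restricted to independent and identically distributed (i.i.d.) sequences.

\begin{theorem}\label{opt}
Let $n$ and $L$ be positive integers with $2^L\ge\min\{\ln|\Theta|,\ 4n\ln|\cX|\}$. Then
\[
\mathcal R\bigl(4n(L+1)\bigr)\le L\,\mathcal R_0(n)+\frac2{\sqrt n}.
\]
\end{theorem}

For example, suppose that decisions have $b\ge2$ bits and $\mathcal R_0(n)\le\sqrt{D/n}$ with $D\ge1$. Then $CD\varepsilon^{-2}\ln^3b$ admissible samples give expected excess loss at most $\varepsilon$. By Theorem \ref{lower}, the overhead must in general grow at least like $\ln b$.

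The closest earlier comparison that we know is due to Brand\~ao, Harrow, Lee and Peres \cite{BHLP}. They proved that adaptively chosen laws do not change the optimal error exponents for testing between two convex sets of distributions.

\section{Simultaneous Estimation of Mean Values}

One may also want the whole function $\mu$. In the setting of Section 2, let $\mathcal E(N)$ be the infimum over estimators $\wh\mu$ of the supremum of $\E\max_\theta|\wh\mu(\theta)-\mu(\theta)|$ over admissible sequences. Let $\mathcal E_0(N)$ be its i.i.d.\ counterpart.

\begin{theorem}\label{est}
Let $n$ and $L$ be positive integers with $2^L\ge4n\ln|\cX|$. Then
\[
\mathcal E\bigl(4nL(L+1)\bigr)\le4L^2\,\mathcal E_0(n)+\frac{11L}{\sqrt n}.
\]
\end{theorem}

For VC dimension $d$, the classical bound is $\mathcal E_0(n)\le C\sqrt{d/n}$. If outcomes have $b$ bits, all the probabilities can thus be estimated to expected uniform error $\varepsilon$ from $Cd\varepsilon^{-2}\ln^6(2db/\varepsilon)$ admissible samples. The sample mean can need order $b$. We do not claim that the powers of $L$ in Theorems \ref{opt} and \ref{est} are optimal.

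\section{Proof of Theorem \ref{upper}}

We put a prior on the unknown sequence and follow the entropy of a good decision $g$. If the samples keep revealing much about $g$, this entropy falls quickly. If some sample would reveal little, then many independent copies of that sample also reveal little. Yet these copies suffice to find a decision almost as good as $g$, so we can replace $g$ by a decision of much smaller entropy.

The comparison of excess loss with information gain is due to Russo and Van Roy \cite{RV}. It was combined with the minimax theorem in \cite{BDKP}, and applied to a compressed target in \cite{DV}. We add the repeated replacement of the target, and the control of the accumulated error in Lemma \ref{first}.

Replacing each outcome by its vector of losses, we may assume that $\cX$ is finite. Two decisions \emph{agree} on an outcome if their losses on it are equal. Entropy $H$, mutual information $I$ and relative entropy $\KL$ are in nats. The first lemma collects the results that we quote.

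\begin{lemma}\label{known}
Let the VC dimension be at most $d$ in (I) and (II).

(I) \cite{Sauer} The decisions take at most $(em/d)^d$ patterns on $m\ge d$ outcomes.

(II) \cite{BEHW} There is an absolute constant $C_0\ge1$ such that, for every $\theta$ and every i.i.d.\ sample $Y$ of size $n\ge d$ from a law $P$,
\[
\E\max_{\theta'\text{ agrees with }\theta\text{ on }Y}P\{x:\ell(\theta',x)\ne\ell(\theta,x)\}\le\eta(n):=C_0\frac dn\ln\frac{en}d.
\]

(III) \cite{LE} For finite-valued $(V,W)$, there are a finite-valued $Z'$ independent of $V$ and a function $W'$ of $(V,Z')$ such that $(V,W')$ has the law of $(V,W)$ and $H(W'\mid Z')\le2I(V;W)+4$.

(IV) \cite{Chen} Under (\ref{adm}) and $\ea/\er+\ea\le\frac12$, the average of at least $C\ln(2/\delta)/(\ea\er)$ losses of a fixed $\theta$ is within $\max\{\ea,\er\mu(\theta)\}$ of $\mu(\theta)$ with probability at least $1-\delta$.
\end{lemma}

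Statement (II) is the integrated form of the usual tail bound. Statement (III) is a weak form of the strong functional representation lemma, which builds on \cite{HJMR}. The next two lemmas hold for all losses in $[0,1]$.

\begin{lemma}\label{minimax}
Fix $N$, $\kappa\ge0$ and $b$. Suppose that for every finitely supported prior on admissible laws, some rule has prior average of $\E[\mu(\wh\theta)-(1+\kappa)\mu^*]$ at most $b$. Then one rule has $\E[\mu(\wh\theta)-(1+\kappa)\mu^*]\le b$ for all admissible laws.
\end{lemma}

\begin{proof}
The rules form a compact convex subset of a Euclidean space, and each expectation is affine in the rule. The minimax theorem gives the conclusion for any finite set of laws. The finite intersection property gives it for all laws.
\end{proof}

Fix such a prior. Let $S$ be the law drawn from it, with mean function $\mu_S$, and let $X=(X_1,\ldots,X_N)$ be drawn from $S$. Let $Z$ be a finite-valued auxiliary variable independent of $(S,X)$. We shall enlarge $Z$ from time to time by independent components. Put $\cH_t=(X_1,\ldots,X_t,Z)$.

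A \emph{proxy at time $t$} is a decision $g$ that is a function of $(S,\cH_t)$. Its \emph{value} is $v(g)=\E\mu_S(g)$ and its \emph{cost} is $H(g\mid\cH_t)$. When $t$ increases or $Z$ is enlarged, $g$ remains a proxy with the same value and no greater cost. For $s\ge t$, write $P_g$ for the conditional law of $X_{s+1}$ given $(g,\cH_s)$, and put $I_s=I(g;X_{s+1}\mid\cH_s)$.

\begin{lemma}\label{proxy}
Let $g$ be a proxy at time $t$ with cost at most $\beta$, and let $s\ge t$.

(I) For each $m\ge1$, some $s\in\{t,\ldots,t+m-1\}$ has $I_s\le\beta/m$.

(II) If $Y$ consists of $n$ fresh independent draws from $P_g$, then $I(g;Y\mid\cH_s)\le nI_s$.

(III) Let a decision $h^\circ$ be generated from $(g,\cH_s)$ and fresh randomness. After enlarging $Z$, there is a proxy $h$ at time $s$ of cost at most $2I(g;h^\circ\mid\cH_s)+4$, which has the same joint law with $S$, $X$ and the old $Z$ as $h^\circ$. Moreover,
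\begin{equation}\label{change}
v(h)-v(g)=\E\sum_xP_g(x)\,[\ell(h^\circ,x)-\ell(g,x)].
\end{equation}

(IV) The rule that draws $\wh\theta$ from the conditional law of $g$ given $\cH_s$ satisfies
\[
\E\mu_S(\wh\theta)\le v(g)+\sqrt{I_s/2},\qquad \E\mu_S(\wh\theta)\le(1+\lambda)\bigl(v(g)+I_s/\lambda\bigr)\quad\text{for all }\lambda>0.
\]
\end{lemma}

\begin{proof}
Statement (I) follows from $I_s=H(g\mid\cH_s)-H(g\mid\cH_{s+1})$. Statement (II) follows from subadditivity of entropy, since the draws are independent given $(g,\cH_s)$.

For (III), apply Lemma \ref{known}(III) conditionally on each value of $\cH_s$, and add all the resulting variables $Z'$, independently, to $Z$. By (\ref{adm}), any decision $f$ generated from $(S,\cH_s)$ and fresh randomness satisfies
\begin{equation}\label{unb}
\E[\ell(f,X_{s+1})\mid S,\cH_s,f]=\mu_S(f).
\end{equation}
Since $h^\circ$ and $X_{s+1}$ are independent given $(g,\cH_s)$, this gives (\ref{change}).

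For (IV), the relative entropy of $(\cH_s,g,X_{s+1})$ with respect to $(\cH_s,\wh\theta,X_{s+1})$ is $I_s$. Pinsker's inequality and (\ref{unb}) give the first bound. The variational formula for relative entropy gives
\[
-\lambda v(g)\le I_s+\ln\E e^{-\lambda\ell(\wh\theta,X_{s+1})}\le I_s-(1-e^{-\lambda})\,\E\mu_S(\wh\theta).
\]
The second bound follows from $1-e^{-\lambda}\ge\lambda/(1+\lambda)$.
\end{proof}

We return to binary losses. The next replacement has a small error surely, and not only on average.

\begin{lemma}\label{safe}
Let $n\ge d$, $\zeta=16\eta(n)$ and $D\ge d\ln(e(t+n)/d)$. Let $g$ be a proxy at time $t$ with cost at most $\beta$. There is a proxy $g'$ at time $t+32n$ with cost at most $\beta/8+2D+5$ that agrees with $g$ on $X_1,\ldots,X_t$ and satisfies $\mu_S(g')\le\mu_S(g)+\zeta$.
\end{lemma}

\begin{proof}
Choose $s<t+32n$ with $I_s\le\beta/(32n)$, and draw $Y$ as in Lemma \ref{proxy}(II). Let $h^\circ$ be the first decision, in a fixed order, that agrees with $g$ on $X_1,\ldots,X_t$ and on $Y$. Given $(Y,\cH_s)$, it has at most $e^D$ possible values. Hence $I(g;h^\circ\mid\cH_s)\le\beta/32+D$, and Lemma \ref{proxy}(III) gives a proxy $h$ of cost at most $\beta/16+2D+4$.

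Let $F$ be the event $\mu_S(h)>\mu_S(g)+\zeta$. Put $g'=g$ on $F$ and $g'=h$ otherwise. Only the cost remains to be checked. Write $\cH$ and $\cH'$ for $\cH_s$ before and after the enlargement of $Z$. By (\ref{unb}) and Lemma \ref{known}(II),
\[
\E\bigl[\,|\mu_S(h^\circ)-\mu_S(g)|\bigm|g,\cH\bigr]\le\Pr\{\ell(h^\circ,X_{s+1})\ne\ell(g,X_{s+1})\mid g,\cH\}\le\eta(n).
\]
Thus $\Pr\{F\mid g,\cH\}\le\frac1{16}$. Let $\pi$ be the law of $g$ given $\cH$, and $\pi'$ the law of $h$ given $\cH'$. Bounding entropy by cross-entropy with respect to $(\pi+\pi')/2$, we get
\[
H(g'\mid\cH')\le\ln2+\E\ln\frac1{\pi'(h)}+\E\Bigl[1_F\ln\frac1{\pi(g)}\Bigr]\le1+\Bigl(\frac\beta{16}+2D+4\Bigr)+\frac\beta{16}.\qedhere
\]
\end{proof}

About $\Lambda$ replacements are needed. Their errors need not all add up, because a replacement that loses value creates a new pattern on the observed samples, and there are few patterns. Put $G=\ln(\Lambda/\ea)>1$.

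\begin{lemma}\label{first}
At time $Cd\Lambda\min\{d,\Lambda\}G^2/\ea$ there is a proxy with cost at most $CdG$ and value at most $\E\mu_S^*+\ea$.
\end{lemma}

\begin{proof}
Let $L=\lceil\Lambda\rceil$, $n=\lceil C_1d\min\{d,\Lambda\}G^2/\ea\rceil$ and $D=d\ln(66enL/d)$, with $C_1\ge e$ to be chosen. Then $D\le CdG\ln C_1$, and $\zeta=16\eta(n)$ satisfies $1/n\le\zeta\le CD/n$. Start at time $0$ with a minimizer of $\mu_S$, whose cost is at most $\ln M$. We run $L$ rounds of length $65n$.

Suppose that a round starts at time $t$ with a proxy $g$ of cost $\beta$. Apply Lemma \ref{safe} to $g$ at time $t$ to obtain $g'$. Let $A$ be the event that $g$ and $g'$ disagree on some $X_k$ with $t+32n<k\le t+33n$. Apply Lemma \ref{safe} to $g$ again, at time $t+33n$, to obtain $g''$. Finally add a fair coin $\xi$ to $Z$. The new proxy $g^+$ is $g''$ if $A$ occurs and $\xi=1$, and is $g'$ otherwise. It agrees with $g$ on $X_1,\ldots,X_t$.

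The cost of $g^+$ is at most the sum of the costs of $g'$ and $g''$ plus $\ln2$, hence at most $\beta/4+4D+11$. Since $4^{-L}\ln M\le d$, the cost after $L$ rounds is at most $CD$.

Let $\Delta=\max\{0,\mu_S(g')-\mu_S(g)\}\le\zeta$. Given $S$ and the past, each of the $n$ samples in the definition of $A$ produces a disagreement with probability at least $\Delta$. Therefore
\[
\Pr\{A\}\ge\E[1-(1-\Delta)^n]\ge\E[1-e^{-\Delta/\zeta}]\ge\frac{\E\Delta}{2\zeta}.
\]
Since $\mu_S(g^+)-\mu_S(g)\le\Delta+\zeta1_A$, we obtain
\begin{equation}\label{round}
v(g^+)-v(g)\le3\zeta\Pr\{A\}.
\end{equation}

Let $A_j$ and $\xi_j$ belong to round $j$, and let $Z_j$ be the part of $Z$ introduced before $\xi_j$. Let $\Pi$ be the pattern of the final proxy on the first $65nL$ samples. The variables $(S,X,Z_j)$ determine the proxies $g,g',g''$ of round $j$ and the event $A_j$. On $A_j$, the proxies $g'$ and $g''$ disagree on a sample of that round, because $g''$ agrees with $g$ there. Later rounds preserve the loss on this sample. So on $A_j$ the pattern $\Pi$ reveals $\xi_j$. By the chain rule and Lemma \ref{known}(I),
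\[
\ln2\sum_{j=1}^L\Pr\{A_j\}\le\sum_{j=1}^LI(\Pi;\xi_j\mid S,X,Z_j)\le H(\Pi\mid S,X)\le D.
\]
By (\ref{round}), the total increase of the value is at most
\[
3\zeta\min\{L,2D\}\le\frac{Cd\min\{d,\Lambda\}G^2\ln^2C_1}{n}.
\]
This is at most $\ea$ for a large absolute constant $C_1$.
\end{proof}

The next lemma removes $\Lambda$ from the cost, and hence from the first term of (\ref{size}). Put $\tau=\ea/\er\le\frac12$ and $B=C_2d\ln(1/\tau)$, where $C_2$ is a large absolute constant.

\begin{lemma}\label{second}
After $CB/(\ea\er)+CdG^2/\ea$ further samples, there is a proxy with cost at most $B$ and value at most $\E\mu_S^*+4\ea$.
\end{lemma}

\begin{proof}
Suppose that $g$ has cost at most $2^iB$ with $i\ge1$. A block of
\[
m_i=\bigl\lceil2^{-i}B/(\ea\er)+4^iB/\ea\bigr\rceil
\]
samples contains a time $s$ with $I_s\le\min\{4^i\ea\er,\,2^{-i}\ea\}$. Let $P$ be the law of $X_{s+1}$ given $\cH_s$ alone. Choose $n\ge d$ with $\eta(n)\le16^{-i}\tau$ and $\ln(en/d)\le C\ln(16^i/\tau)$, and draw a fresh i.i.d.\ sample $Y$ of size $n$ from $P$. Among the decisions that agree with $g$ on $Y$, let $h^\circ$ be the first with smallest mean loss under $P$.

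Given $\cH_s$, the sample $Y$ is independent of $g$. So $I(g;h^\circ\mid\cH_s)\le d\ln(en/d)$, and the resulting proxy $h$ has cost at most $2^{i-1}B$ when $C_2$ is large. Let $W$ be the set of outcomes on which $h^\circ$ and $g$ disagree. By (\ref{change}) and the choice of $h^\circ$,
\[
v(h)-v(g)\le\E\sum_{x\in W}|P_g(x)-P(x)|\le I_s+2\sqrt{I_s\,\E P(W)}\le3\cdot2^{-i}\ea.
\]
The second inequality uses $|a-b|\le(\sqrt a-\sqrt b)^2+2\sqrt b\,|\sqrt a-\sqrt b|$, the Cauchy--Schwarz inequality, and $\sum_x(\sqrt{P_g(x)}-\sqrt{P(x)})^2\le\KL(P_g\|P)$. The third uses $\E P(W)\le\eta(n)$.

Let $k\ge0$ be least such that $2^kB$ is at least the cost bound in Lemma \ref{first}. Apply this step for $i=k,\ldots,1$. The value increases by at most $3\ea$, and $\sum_im_i\le CB/(\ea\er)+CdG^2/\ea$.
\end{proof}

We can now assemble the proof. Take one more block of length $\lceil B/(\ea\er)\rceil$. It contains a time with $I_s\le\ea\er$, and Lemma \ref{proxy}(IV) with $\lambda=\er$ gives
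\[
\E\mu_S(\wh\theta)\le(1+\er)\,\E\mu_S^*+10\ea.
\]
The block lengths do not depend on the prior. By Lemma \ref{minimax}, one rule satisfies $\E\mu(\wh\theta)-\mu^*\le\er\mu^*+10\ea$ for every admissible sequence.

Put $w=\max\{\ea,\er\mu^*\}$ and use this rule with tolerances $\ea/100$ and $\er/100$. By Markov's inequality, its excess loss is at most $w/4$ with probability at least $\frac12$. Given any past, the rest of an admissible sequence is admissible with the same $\mu$. Hence, with probability at least $1-\delta/2$, one of $k=\lceil\log_2(2/\delta)\rceil$ consecutive runs has excess at most $w/4$.

On a final block, estimate the $k$ candidates by Lemma \ref{known}(IV) with parameters $\ea/8$, $\er/8$ and $\delta/(2k)$, and return one with the smallest estimate. With probability at least $1-\delta/2$, every candidate with excess $y$ is estimated within $(w+y)/8$. If both events occur, the excess $y$ of the returned candidate satisfies
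\[
y-\frac{w+y}8\le\frac w4+\frac{5w}{32},
\]
so $y\le w$. The total number of samples is bounded as in (\ref{size}). This proves Theorem \ref{upper}.

\section{Proof of Theorem \ref{lower}}

We identify an outcome with its set $A\subseteq\Theta$ of successful decisions, so that $\ell(\theta,A)=1\{\theta\notin A\}$. Sets $A_1,\ldots,A_k$ are \emph{shattered} if they cut $\Theta$ into $2^k$ nonempty cells. Our sequences have an internal state. It suffices to verify (\ref{adm}) conditionally on the past and this state.

\begin{lemma}\label{two}
If any two sets of a family are nested or share at most one point, then the VC dimension is at most two. This remains true after adding complements, $\emptyset$ and $\Theta$.
\end{lemma}

\begin{proof}
If three sets are shattered, then any two of them share two points and are not nested. Complementing a set does not affect shattering, and no shattered family contains $\emptyset$ or $\Theta$.
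\end{proof}

\begin{lemma}\label{planes}
For all $k,T\ge1$, there is a problem with VC dimension at most $2k$ and $|\Theta|=2^{k2^T}$ for which (\ref{goal}) implies $N>kT/(120\ea)$.
\end{lemma}

\begin{proof}
First let $k=1$. Call $\Theta$ a block of depth $0$. A block of depth $t<T$ has $q^2$ points, where $q=2^{2^{T-t-1}}$. Identify it with the affine plane over $\mathbb F_q$, and call its lines blocks of depth $t+1$. The blocks and the singletons satisfy the hypothesis of Lemma \ref{two}.

Let $\alpha=4\ea$ and fix $\theta^*$. The state is a block $V\ni\theta^*$, initially $\Theta$. At depth less than $T$, the next outcome is
\begin{itemize}
\item each of the $q+1$ lines of $V$ through $\theta^*$ with probability $\alpha/q$, and this line becomes the state;
\item $\Theta\setminus V$, $\emptyset$ and $\Theta$ with probabilities $\alpha/q$, $\alpha-\alpha/q$ and $1-2\alpha-\alpha/q$.
\end{itemize}
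At depth $T$, it is $\{\theta^*\}$, $\emptyset$ or $\Theta$ with probabilities $\alpha$, $\alpha$ and $1-2\alpha$. In every state, $\theta^*$ fails with probability $\alpha$ and every other decision fails with probability $2\alpha$. So the sequence is admissible. If $\theta^*$ is uniform, its posterior is uniform on $V$ while the depth is less than $T$.

For general $k$, take the product of $k$ copies, and at each step draw an outcome in a uniformly chosen copy. The VC dimension is at most $2k$, and the excess loss is $\alpha$ times the fraction of wrong coordinates. Since $\max\{\ea,\er\alpha\}=\alpha/4$, success requires three quarters of the coordinates to be right.

Let $N\le kT/(30\alpha)$. A given copy advances with probability at most $3\alpha/(2k)$ per step, so it reaches depth $T$ with probability at most $\frac1{20}$. Its coordinate is therefore right with probability at most $\frac1{20}+\frac14$. By Markov's inequality, the probability of success is at most $\frac25$.
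\end{proof}

The second construction has $J$ levels, and each level releases information slowly. A plain product of the levels would have VC dimension of order $KJ$. To lower it to about $K+J$, we link the levels by secret sharing \cite{Shamir}. Two different histories together determine all the lower levels, while a single history does not.

\begin{lemma}\label{levels}
Let $K$ be a positive multiple of $32$, and let $J,T\ge1$ satisfy $JT2^{-K/4}\le\frac1{10}$. There is a problem with VC dimension at most $C(K+J)\ln(KJT)$ and
\[
\ln\ln|\Theta|\le T+J\ln(KJ)+C\ln(KJT)
\]
for which (\ref{goal}) implies $N>KJT/(640\ea)$.
\end{lemma}

\begin{proof}
Put $R=KJ$, $m=R/32$, $U=KTm$ and $\rho_{i,r}=R^i2^{T-r}$. For a finite field $\mathbb F$, let $\Theta=\prod_{i=1}^J\mathbb F^{\rho_{i,0}}$. Write its elements as $z=(z_1,\ldots,z_J)$, and let $z_{<i}=(z_1,\ldots,z_{i-1})$.

\emph{Words and linear forms.} A letter is a pair $(j,u)\in\{1,\ldots,J\}\times\{1,\ldots,U\}$, and $j$ is its type. Divide the positions $1,\ldots,Tm$ into epochs $r=0,\ldots,T-1$ of length $m$. A \emph{word} is a string of at most $Tm$ letters in which no type occurs more than $K/4$ times in one epoch. The type of a word is that of its last letter. Two words are incomparable if neither is a prefix of the other.

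Each word carries, at each level $i$, a list of linear forms in $(z_1,\ldots,z_i)$. The empty word carries none. Let $w$ extend $v$ by one letter in epoch $r$. At level $i$, the word $w$ carries the forms of $v$ together with
\begin{itemize}
\item the $2\rho_{i,r}/R$ forms $A_{v,i}z_i+B_{w,i}z_{<i}$;
\item if $w$ has type $i$, the $\rho_{i,r}/K$ forms $\Gamma_wz_i$;
\item if $w$ ends the epoch, further forms in $z_i$ that bring the total for the epoch to $\rho_{i,r}/2$.
\end{itemize}
The first two kinds contribute at most $\rho_{i,r}/16+\rho_{i,r}/4$ forms in an epoch, so the last step is possible. The matrix $A_{v,i}$ is common to all one-letter extensions of $v$.

We choose the coefficients so that the following hold.
\begin{itemize}
\item[(a)] For each word and level $i$, the $z_i$-parts of its forms are linearly independent.
\item[(b)] If $z$ annihilates the forms of levels at most $i$ of two incomparable words, then $z_{<i}=0$.
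\item[(c)] If $z_{<j}=0$ and $z$ annihilates the level $j$ forms of $K$ pairwise incomparable words of type $j$, then $z_j=0$.
\end{itemize}
Take all matrices independent and uniform. A uniform matrix fails to have full rank with probability at most $1/(|\mathbb F|-1)$, which deals with each instance of (a). Under (a), a word that has completed $r$ epochs leaves at most $\rho_{i,r}$ free dimensions at level $i$.

For (b), it suffices to treat distinct one-letter extensions $w,w'$ of a word $v$, in epoch $r$. The forms of $v$ confine $z_{<i}$ to a space of dimension at most $\sum_{i'<i}\rho_{i',r}\le2\rho_{i,r}/R$. Subtraction gives $(B_{w,i}-B_{w',i})z_{<i}=0$, which is a system of $2\rho_{i,r}/R$ uniform equations independent of that space.

For (c), take a longest of the $K$ words, with last letter in epoch $r$ and parent $v$. The forms of $v$ confine $z_j$ to a space of dimension at most $\rho_{j,r}$. None of the $K$ words is a prefix of $v$, so their matrices $\Gamma$ are independent of this space. Together they have at least $\rho_{j,r}$ rows.

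There are at most $W=(2JU)^{Tm}$ words and at most $3JW^K$ conditions. So a field with $10JW^K\le|\mathbb F|\le20JW^K$ admits a good choice of coefficients, which we fix. Since $\ln|\Theta|\le2^{T+1}R^J\ln|\mathbb F|$, the bound on $|\Theta|$ follows.

\emph{The VC dimension.} For a word $w$ of type $j$, let $V(w,\theta)$ be the set of $\theta'$ such that $\theta'-\theta$ annihilates the forms of $w$ of levels at most $j$. Let $V_j(\theta)$ be the set of $\theta'$ whose first $j$ components equal those of $\theta$. Call all these cosets \emph{basic}. We claim that a family of basic sets with a common point $\theta$ has a subfamily of at most $K+J+3$ sets with the same intersection.

All sets of the family can be based at $\theta$. Write $z=\theta'-\theta$. Among the sets $V_j(\theta)$, keep the smallest. Let $j$ be largest such that two incomparable words of types at least $j$ occur, with $j=0$ if there are no such words. Keep these two. By (b) they force $z_{<j}=0$, which implies all constraints of type less than $j$. The words of type greater than $j$ form a chain, so keep the longest of each type. Among the words of type $j$, keep all the maximal ones if there are fewer than $K$. Otherwise keep $K$ of them, which force $z_j=0$ by (c). This proves the claim.

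A shattered family has a common point and no redundant member. So the basic sets have VC dimension at most $d_0=K+J+3$. We take as outcomes all Boolean combinations of at most $U+1$ basic sets. If $k\ge d_0$ outcomes are shattered, Lemma \ref{known}(I) gives $2^k\le(ek(U+1)/d_0)^{d_0}$. Hence $k\le Cd_0\ln U$, as required.

\emph{The sequence.} Let $\alpha=2\ea$ and fix $\theta^*$. The state is a word $v$, initially empty, or is ``stopped''. Call a type $j$ open if the state is a word $v$ and the strings $v(j,u)$ are words. For an open $j$ and $1\le k\le K$, let $O_{j,k}$ be the set of points outside $V_j(\theta^*)$ that lie in at least $k$ of the $U$ sets $V(v(j,u),\theta^*)$. By (b) and (c), no such point lies in $K$ of them. Therefore
\begin{equation}\label{cover}
\frac1U\sum_{u=1}^U1_{V(v(j,u),\theta^*)}=1_{V_j(\theta^*)}+\frac1U\sum_{k=1}^K1_{O_{j,k}}.
\end{equation}
The next outcome is generated by one of three moves.
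\begin{itemize}
\item With probability $\alpha$, draw a uniform letter $(j,u)$. If $j$ is open, output $V(v(j,u),\theta^*)$ and move to $v(j,u)$. Otherwise output $V_j(\theta^*)$ and move to the stopped state.
\item For each open $j$ and each $k\le K$, with probability $\alpha/(JU)$, output $\Theta\setminus O_{j,k}$ and move to the stopped state.
\item With the remaining probability, output $\Theta$.
\end{itemize}
The second move cancels the last term of (\ref{cover}). So in every state the failure probability of $\theta$ is
\[
\mu(\theta)=\frac\alpha J\,\#\{j:\theta\notin V_j(\theta^*)\}.
\]
The sequence is admissible and $\mu^*=0$. Since $\mu(\theta)=2\ea$ whenever $\theta_1\ne\theta_1^*$, a successful rule must find $\theta_1^*$.

Let $\theta^*$ be uniform and $N\le Tm/(10\alpha)=KJT/(640\ea)$. There are three ways to stop within $N$ steps. More than $Tm$ letters are drawn with probability at most $\frac1{10}$. Some type occurs more than $K/4$ times in an epoch with probability at most $JT(e/8)^{K/4}\le\frac1{10}$. The second move occurs with probability at most $N\alpha K/U\le\frac1{10}$.

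The moves are chosen independently of $\theta^*$. If the sequence has not stopped, its outcomes are determined by the moves and by the values at $\theta^*$ of the forms of the current word. Given all of these, (a) shows that $\theta_1^*$ is uniform on an affine space of dimension at least $\rho_{1,T}\ge1$. The probability of success is thus at most $\frac3{10}+1/|\mathbb F|<\frac12$.
\end{proof}

To finish, apply Lemma \ref{planes} with $k=\lfloor d/2\rfloor$ and the largest $T$ such that $k2^T\le\log_2M$. Then $T\ge\max\{1,c\Lambda\}$, so $N\ge cd\Lambda/\ea$. Put $G_0=\ln(2d\Lambda)$. For any fixed constant $C_3$, this proves the theorem when $\min\{d,\Lambda\}\le C_3G_0^2$. In the remaining case take
\[
K=32\lceil c_1d/G_0\rceil,\qquad J=\lceil c_1\min\{d,\Lambda\}/G_0\rceil,\qquad T=\lceil\Lambda/2\rceil.
\]
If $c_1$ is small and then $C_3$ is large, Lemma \ref{levels} applies. It gives VC dimension at most $d$ and $\ln\ln|\Theta|\le\Lambda-1\le\ln\ln M$. Since $KJT\ge cd\Lambda\min\{d,\Lambda\}/G_0^2$, Theorem \ref{lower} follows.

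\section{Proof of Theorem \ref{infinite}}

Let $\varphi:\mathbb R\to\mathbb R^2$ be a Borel bijection that carries the standard normal law to the standard normal law on the plane. It exists by the isomorphism theorem for atomless probability measures \cite[Theorem 17.41]{Kechris}. Given $\theta$ and angles $u_1,u_2,\ldots\in[0,\pi)$, put $z_0=\theta$, and let $(y_i,z_i)$ be the rotation of $\varphi(z_{i-1})$ through $u_i$. An outcome is a list $(u_1,y_1,\ldots,u_k,y_k)$. Its successful decisions are those $\theta$ that produce these $y_i$ under these angles. On this set the map $\theta\mapsto z_k$ is injective.

If one list extends another, their sets are nested. Otherwise, at the first index $i$ where they differ, they confine $\varphi(z_{i-1})$ to two distinct lines, so their sets share at most one point. By Lemma \ref{two}, the VC dimension is at most two.

Draw the angles independently and uniformly, and let $X_k$ be the list of $k$ pairs produced by $\theta^*$. Then $\theta^*$ never fails. A decision that has failed once fails at all later steps. Any other $\theta$ that has survived $k-1$ steps has a different $z_{k-1}$ from $\theta^*$, so it survives step $k$ for only one angle. Hence (\ref{adm}) holds with $\mu(\theta)=1\{\theta\ne\theta^*\}$.

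If $\theta^*$ is standard normal, then by induction $z_N$ is standard normal and independent of $X_1,\ldots,X_N$. The posterior of $\theta^*$ therefore has no atoms, and $\Pr\{\wh\theta=\theta^*\}=0$. Fubini's theorem completes the proof.

\section{Proof of Theorem \ref{opt}}

By Lemma \ref{minimax} we may fix a prior and use the proxies of Section 4. Start with a minimizer of $\mu_S$. Given a proxy $g$ of cost $\beta$, a block of $4n$ samples contains a time with $I_s\le\beta/(4n)$. Draw $n$ independent outcomes from $P_g$, and let $h^\circ$ be the output on them of a minimax rule for i.i.d.\ samples. Its expected mean loss under $P_g$ exceeds the minimum, and hence that of $g$, by at most $\mathcal R_0(n)$. Lemma \ref{proxy} gives a proxy $h$ with $v(h)\le v(g)+\mathcal R_0(n)$. Since also $I_s\le\ln|\cX|$, its cost is at most
\[
2nI_s+4\le\tfrac12\min\{\beta,\ 4n\ln|\cX|\}+4.
\]
After $L$ blocks the cost is at most $9$, and the value is at most $\E\mu_S^*+L\mathcal R_0(n)$. One more block contains a time with $I_s\le9/(4n)$. The first bound of Lemma \ref{proxy}(IV) now proves the theorem.

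\section{Proof of Theorem \ref{est}}

We may assume $|\cX|\ge2$. For a law $P$ on $\cX$, let $\mu_P\in\mathbb R^\Theta$ be its vector of mean losses. For $w\in\mathbb R^\Theta$ with $\|w\|_1\le1$, let $\ell_w=\sum_\theta w_\theta\ell(\theta,\cdot)$. For a law $Q$ of full support and $\lambda>0$, put $\psi(w)=\ln\sum_xQ(x)e^{\lambda\ell_w(x)}$. The variational formula for $\psi$ and the minimax theorem give
\begin{equation}\label{dual}
\min_P\bigl[\KL(P\|Q)+\lambda\|\mu_P-\mu\|_\infty\bigr]=\max_{\|w\|_1\le1}\bigl[\lambda\langle w,\mu\rangle-\psi(w)\bigr].
\end{equation}
This is the duality of regularized maximum entropy estimation \cite{DPS}. Let $P^+$ attain the minimum, and put $\gamma=2L\mathcal E_0(n)+5/\sqrt n$.

\begin{lemma}\label{tilt}
From $Q$, $\lambda$ and $4n(L+1)$ admissible samples, one can produce a law $Q^+$ of full support with $\E\,\KL(P^+\|Q^+)\le\lambda\gamma$.
\end{lemma}

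\begin{proof}
Consider the loss $\ell'(w,x)=\psi(w)/\lambda-\ell_w(x)$. It lies in $[-1,1]$, because $\ell_w$ has oscillation at most one. Its conditional mean is the constant $\psi(w)/\lambda-\langle w,\mu\rangle$. Restrict $w$ to a finite set that approximates every $\ell'(w,\cdot)$ uniformly within $1/\sqrt n$.

Substituting an estimator for $\mu$ and minimizing shows that the i.i.d.\ minimax excess loss for $(1+\ell')/2$ is at most $\mathcal E_0(n)$. By Theorem \ref{opt}, some rule $\wh w$ has expected excess $\ell'$-loss at most $\gamma$ relative to all $w$.

Let $Q^+(x)=Q(x)\exp(\lambda\ell_{\wh w}(x)-\psi(\wh w))$. Then
\begin{align*}
\KL(P^+\|Q^+)&=\KL(P^+\|Q)-\lambda\langle\wh w,\mu_{P^+}\rangle+\psi(\wh w)\\
&\le\KL(P^+\|Q)+\lambda\|\mu_{P^+}-\mu\|_\infty-\bigl[\lambda\langle\wh w,\mu\rangle-\psi(\wh w)\bigr].
\end{align*}
By (\ref{dual}), the last expression is $\lambda$ times the excess loss of $\wh w$.
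\end{proof}

Let $Q_0$ be uniform, let $P_0$ be the law of $X_1$, and put $\beta_j=2^{-j}\ln|\cX|$. On consecutive blocks $j=0,\ldots,L-1$, apply Lemma \ref{tilt} conditionally on the past, with $Q=Q_j$ and $\lambda_j=\beta_j/(2\gamma)$. Set $P_{j+1}=P^+$ and $Q_{j+1}=Q^+$. The laws $P_j$ are used only in the analysis.

We have $\E\,\KL(P_j\|Q_j)\le\beta_j$ for every $j$. Comparing $P_{j+1}$ with $P_j$ in (\ref{dual}) gives
\[
\E\|\mu_{P_{j+1}}-\mu\|_\infty\le\E\|\mu_{P_j}-\mu\|_\infty+\beta_j/\lambda_j=\E\|\mu_{P_j}-\mu\|_\infty+2\gamma.
\]
Return $\wh\mu=\mu_{Q_L}$. Since $\mu_{P_0}=\mu$ and $\beta_L\le1/(4n)$, Pinsker's inequality yields
\[
\E\|\wh\mu-\mu\|_\infty\le2L\gamma+\sqrt{\beta_L/2}\le4L^2\mathcal E_0(n)+\frac{11L}{\sqrt n}.
\]
This proves Theorem \ref{est}.

\end{document}
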